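# The number of feasible intervals in convex relaxations of quadratic distance problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The distance from a point to a polynomial surface can be bounded by running sum-of-squares tests on spheres of growing radius. This paper studies the set of radii, below the true distance, that pass the test. For a fixed number $n\ge3$ of variables and a constraint of large degree $2m$, the worst-case number of its intervals lies between $2^{\Omega(m^{n-1})}$ and $2^{O(m^{n-1}\log m)}$. This holds for the relaxation based on homogeneous forms, and for every Positivstellensatz relaxation whose multiplier degree is at most a small constant times $m$. For $n=3$ this range is optimal up to the constant. It is also shown that each level of the Positivstellensatz hierarchy can beat the previous one by an arbitrary factor, and that the same two exponential bounds hold for the degree of the algebraic boundary of the cone of sums of squares.**

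## I. Introduction

Stability margins and quadratic estimates of domains of attraction are instances of one nonconvex problem: finding the point of a polynomial surface that is closest to the origin. Lower bounds on this distance can be obtained from Sum of Squares (SOS) decompositions, which are computed through Linear Matrix Inequalities (LMIs) [2], [3].

Garulli, Masi and Vicino [1] compare several bounds of this kind. Their H-relaxation, which comes from [2], tests whether the constraint polynomial is SOS on the sphere of squared radius $c$. Their $GP_s$-relaxation first multiplies the constraint by an unknown polynomial of degree $s$. They relate H to $GP_0$, and give examples in which $GP_2$ does better than both. Each test is convex, but the search over $c$ is not. Two questions are therefore left: how complicated can the set of feasible $c$ be, and how much is gained by raising $s$?

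Parametric linear programs can have exponentially many breakpoints [4], and parametric semidefinite programs have finitely many transition points [5]. The LMIs considered here, however, have a fixed structure, since the problem data only select a curve of forms. What matters is how often this curve can cross the boundary of the SOS cone. The degree of that boundary has been computed for ternary sextics and quaternary quartics, where the components other than the discriminant have degrees 83200 and 38475 [6]. Degrees of some varieties of sums of few squares are given in [7]. For LMIs of order $d$, a general upper bound $2^{d^2}$ is proved in [8], with lower bounds for random LMIs. We are not aware of an earlier superpolynomial lower bound for the SOS cone in fixed dimension. As for multipliers, ternary forms may require one of degree proportional to their own [9].

In this paper, the worst-case number of feasible intervals is determined, for fixed $n\ge3$, up to a logarithmic factor in the exponent. The main result is that it is at least $2^{\Omega(m^{n-1})}$, with an exponent that does not decrease as $s$ grows from $0$ to a constant fraction of $m$. The exact nonnegativity test, by contrast, has only $O(m^n)$ feasible intervals. Two constructions are involved. The first is a form of degree $O(s)$ that uses up any multiplier of degree $s$. The second places a parametric linear program with $\Omega(m^{n-1})$ variables inside the SOS cone. The latter also gives the growth of the degree of the boundary studied in [6], to the same accuracy.

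The paper is organized as follows. Sections II and III recall the problem and its relaxations. Different levels of the hierarchy are compared in Section IV. Feasible intervals are counted in Section V, and Section VI lists what remains open.

## II. Quadratic distance problems

Let $x=(x_0,\dots,x_\nu)\in\mathbb R^n$, where $\nu=n-1$. A *Canonical Quadratic Distance Problem* (CQDP) [1], [2] is
$$c_{min}=\min\{\|x\|^2:\ w(x)=0\},\qquad w=\sum_{i=0}^m w_{2i},\tag{1}$$
where $w_{2i}$ is a form of degree $2i$. As in [1], it is assumed that $w(0)>0$, that $w$ has a real zero, and that $w$ takes both signs in every neighborhood of a minimizer.

For $c>0$, the unique form of degree $2m$ that agrees with $w$ on the sphere $\|x\|^2=c$ is
$$w(x;c)=\sum_{i=0}^m\left(\|x\|^2/c\right)^{m-i}w_{2i}(x).\tag{2}$$
It is positive definite for $c<c_{min}$.

Throughout the paper $n\ge3$ is fixed, and constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $n$. The symbol $s$ denotes a nonnegative even integer.

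## III. Convex relaxations

Let $\mathcal H_k$ be the space of forms of degree $k$. In each even degree, $\Sigma$ denotes the cone of SOS forms and $\Sigma^\circ$ its interior. We write $f\succeq g$ if $f-g\in\Sigma$. The following standard facts will be used.

- A form $f\in\mathcal H_{2k}$ belongs to $\Sigma^\circ$ if and only if it has a positive definite Gram matrix, or equivalently $f\succeq\varepsilon\|x\|^{2k}$ for some $\varepsilon>0$. Hence $\Sigma^\circ$ is closed under products.
- A limit of SOS polynomials of bounded degree is SOS.
- If $x_i^2f\in\Sigma$, then $f\in\Sigma$.

### A. Relaxation based on homogeneous forms

The feasible set of the H-relaxation is
$$\mathcal F_H=\{c\in(0,c_{min}):\ w(\cdot;c)\in\Sigma\}.$$
The resulting bound is $\hat c^H_{min}=\sup\{\bar c:\ (0,\bar c]\subset\mathcal F_H\}$.

### B. Positivstellensatz relaxations

The feasible set $\mathcal F_s$ of the $GP_s$-relaxation consists of the $c\in(0,c_{min})$ for which
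$$p(x)(\|x\|^2-c)+t(x)w(x)-1\ \text{ is SOS}\tag{3}$$
for some polynomials with $\deg t\le s$ and $\deg p\le 2m+s-2$. The bound $\hat c^{GP_s}_{min}$ is obtained from $\mathcal F_s$ in the same way as above.

*Lemma 3.1:* Condition (3) can be met if and only if $T\,w(\cdot;c)\in\Sigma^\circ$ for some $T\in\mathcal H_s$.

*Proof:* Let $k=m+s/2$ and suppose that (3) holds. After averaging over $x\mapsto-x$, the polynomial $t$ is even, and (3) is a sum of squares of even polynomials and of odd polynomials. On the sphere, $t$ agrees with some $T\in\mathcal H_s$, and each squared polynomial agrees with a form $h$ of degree $k$ or $k-1$. In the second case, replace $h^2$ by $\sum_i(x_ih)^2/c$. Forms of equal degree that agree on the sphere coincide, so
$$T\,w(\cdot;c)\succeq(\|x\|^2/c)^k.\tag{4}$$

Conversely, if $T\,w(\cdot;c)\in\Sigma^\circ$, then (4) holds after scaling $T$. The difference of its two sides agrees with $Tw-1$ on the sphere. It therefore differs from $Tw-1$ by $(\|x\|^2-c)p$, with $\deg p\le2k-2$. $\diamondsuit$

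For $s=0$ this is Theorem 4.1 of [1], with the proviso that the Gram matrix in the H-test be positive definite. The proviso is needed, because positive forms can lie on the boundary of $\Sigma$ [6].

A form $f$ will be called

- *$s$-certified* if $Tf\in\Sigma^\circ$ for some SOS form $T\in\mathcal H_s$;
- *$s$-obstructed* if $Tf\notin\Sigma$ for every nonzero $T\in\mathcal H_s$.

Both properties are invariant under invertible linear changes of variables. Both are open; for the second one, use compactness of the unit sphere of $\mathcal H_s$. If $c<c_{min}$ and $w(\cdot;c)$ is $s$-certified, then $c\in\mathcal F_s$. If it is $s$-obstructed, then $c\notin\mathcal F_s$. When $s=0$, the same conclusions hold for $\mathcal F_H$.

### C. Problems generated by a curve of forms

*Lemma 3.2:* Let $G_c=\sum_{i=0}^j c^iG^{(i)}$, with $G^{(i)}\in\mathcal H_{2k}$ and $G^{(j)}\ne0$, be nonnegative for all $c\in[0,1]$. Let $\mathcal O$ be a finite set of pairs $(c,s)$, with $0<c<1$, for which $G_c$ is $s$-obstructed. Then there is a CQDP with $m=k+j+1$ and $c_{min}=1$ such that:

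a) $w(\cdot;c)$ is $s$-obstructed for every $(c,s)\in\mathcal O$;

b) for every $s$ and every $c\in(0,1)$, if $G_c$ is $s$-certified, then so is $w(\cdot;c)$.

*Proof:* For $(c,s)\in\mathcal O$, the form $x_0^{2j+2}G_c$ is $s$-obstructed. By openness, so is $(x_0^2+\varepsilon\sum_{i\ge1}x_i^2)^{j+1}G_c$ for small $\varepsilon>0$. After rescaling $x_1,\dots,x_\nu$, we may thus assume that $\|x\|^{2j+2}G_c$ is $s$-obstructed. For $\rho>0$, put
$$w(x)=(1-\|x\|^2)\Big(\rho+\sum_{i=0}^j\|x\|^{2i}G^{(i)}(x)\Big).$$
The second factor is positive on the closed unit ball. Hence the assumptions of Section II hold and $c_{min}=1$. Moreover,
$$w(x;c)=(1-c)\left(\|x\|^2/c\right)^{j+1}\left[G_c(x)+\rho\left(\|x\|^2/c\right)^k\right].$$
This gives b) for every $\rho$, and a) for small $\rho$. $\diamondsuit$

## IV. Relationships between different levels

### A. Neutralizing the multiplier

The first step is a form that has multipliers of degree $s$, none of which can vanish at a prescribed point. The proof uses forced zeros on a grid, as in Hilbert's construction of positive forms that are not SOS [10].

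*Lemma 4.1:* Let $s\ge2$ and $r=(2n+2)(s+1)$. There is a positive definite, $s$-certified form $g\in\mathcal H_{2r}$ such that every nonzero $T\in\mathcal H_s$ with $Tg\in\Sigma$ satisfies $T(1,0,\dots,0)>0$.

*Proof:* Put $b=s+1$, $l=(n+3)b$ and $k=r+s/2$, so that $r=l+\nu b$. Identify $y\in\mathbb R^\nu$ with $x=(1,y)$, and define
$$Z=\{1,\dots,l\}^2\times\{1,\dots,b\}^{\nu-2},\qquad Z_1=\{z\in Z:\ z_1\le s/2,\ z_2\le b\}.$$
Let $P_i=\prod_j(x_i-jx_0)$, where $j$ runs over the values of the $i$-th coordinate on $Z$. Division by the $P_i$ shows that every form vanishing on $Z$ lies in the ideal $(P_1,\dots,P_\nu)$. By Lagrange interpolation, every function on $Z$ is the restriction of a form of degree $2r$.

*Step 1: forced zeros.* Suppose that $h\in\mathcal H_k$ vanishes on $Z\setminus Z_1$. Fix grid values of $y_3,\dots,y_\nu$ and reduce $h$ modulo $P_1,P_2$, which does not raise its degree. The remainder has degree less than $l$ in each of $y_1,y_2$. It therefore vanishes identically on the lines $y_1=j$ for $s/2<j\le l$, and on the lines $y_2=j$ for $b<j\le l$. There are at least $2l-2b>k$ such lines, so the remainder is zero, and $h$ vanishes on $Z_1$.

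By linear algebra, there is a constant $C$ with $\sum_{Z_1}h^2\le C\sum_{Z\setminus Z_1}h^2$ for all $h\in\mathcal H_k$. Thus
$$\sum_{z\in Z_1}\sigma(z)\le C\sum_{z\in Z\setminus Z_1}\sigma(z)\qquad\text{for all SOS }\sigma\in\mathcal H_{2k}.\tag{5}$$

*Step 2: the form.* Let $q=\prod_{j=1}^{s/2}(x_1-jx_0)$. For $\delta>0$, consider the elements of $\Sigma^\circ$
$$T_\delta=q^2+\delta\|x\|^s,\qquad \sigma_\delta=x_0^{2(k-l+b)}\prod_{j=b+1}^{l}(x_2-jx_0)^2+\delta\|x\|^{2k}.$$
Choose $h_\delta\in\mathcal H_{2r}$ equal to $\sigma_\delta/T_\delta$ on $Z$, and set
$$g_\delta=h_\delta+\Lambda\sum_iP_i^2\,\|x\|^{2(r-\deg P_i)}.$$
Let $A_1,A_2,\dots$ be all the products of degree $k$ of a monomial and a form $P_i$. Since $T_\delta h_\delta-\sigma_\delta$ vanishes on $Z$, it equals $2\sum_jA_jB_j$ for some $B_j\in\mathcal H_k$. Using $T_\delta\succeq\delta\|x\|^s$, one gets
$$T_\delta g_\delta\succeq\sigma_\delta+2\sum_jA_jB_j+\Lambda\delta\sum_jA_j^2\succeq\sigma_\delta-\frac1{\Lambda\delta}\sum_jB_j^2.$$
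Fix $\Lambda=\Lambda(\delta)$ so large that the last form is in $\Sigma^\circ$. Then $g_\delta$ is $s$-certified and positive definite.

*Step 3: the multipliers.* Suppose that the remaining claim fails along a sequence $\delta\to0$. Then there are forms $S_\delta\in\mathcal H_s$ of unit norm with $S_\delta g_\delta\in\Sigma$ and $S_\delta(1,0,\dots,0)=0$. They are nonnegative, and we may assume that they converge to a form $S$.

On $Z$ one has $\delta g_\delta=\delta\sigma_\delta/T_\delta$. This has a positive limit at the points of $Z_1$, and tends to zero at the other points. Applying (5) to $\delta S_\delta g_\delta$ gives $S=0$ on $Z_1$.

Since $b>s$, the form $S$ vanishes on each hyperplane $x_1=jx_0$ with $1\le j\le s/2$. Being nonnegative, it is divisible by $q^2$, and so it is a nonzero constant times $q^2$. This contradicts $S(1,0,\dots,0)=0$. $\diamondsuit$

For $s=0$, put $g=1$ and $r=0$. The next result says that, at the cost of $O(s)$ in the degree, level $s$ can be made to reproduce the plain SOS test.

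*Theorem 4.1:* Let $F\in\mathcal H_{2k}$ be positive definite, and let
$$F^\varepsilon(x)=F(\varepsilon^2x_0,\,x_1,\,\varepsilon x_2,\dots,\varepsilon x_\nu).$$

a) If $F\in\Sigma^\circ$, then $gF^\varepsilon$ is $s$-certified for every $\varepsilon>0$.

b) If $F\notin\Sigma$, then $gF^\varepsilon$ is $s$-obstructed for all sufficiently small $\varepsilon>0$.

*Proof:* Part a) holds because $\Sigma^\circ$ is closed under products.

For b), suppose that $T_\varepsilon gF^\varepsilon\in\Sigma$ along a sequence $\varepsilon\to0$, where $T_\varepsilon\in\mathcal H_s$ has unit norm and $T_\varepsilon\to T$. The forms $F^\varepsilon$ tend to a positive multiple of $x_1^{2k}$. Hence $x_1^{2k}Tg\in\Sigma$, and so $Tg\in\Sigma$. Lemma 4.1 gives $T(1,0,\dots,0)>0$; for $s=0$ this is immediate.

Now substitute $x=(1,\varepsilon^2y_1,\varepsilon y_2,\dots,\varepsilon y_\nu)$. The factor $F^\varepsilon$ becomes $\varepsilon^{4k}F(1,y)$, while $T_\varepsilon g$ tends coefficientwise to a positive constant. Thus $F(1,y)$ is a limit of SOS polynomials of bounded degree, so $F\in\Sigma$, a contradiction. $\diamondsuit$

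### B. Conservatism of the $GP_s$-relaxation

The examples in [1] separate levels 0 and 2. In fact, any two consecutive levels can be separated by an arbitrary factor.

*Corollary 4.1:* For every $s\ge2$ and $\gamma\in(0,1)$, there is a CQDP with $m=(2n+2)(s+1)+1$ such that
$$\hat c^{GP_{s-2}}_{min}\le\gamma,\qquad \hat c^{GP_s}_{min}=c_{min}=1.$$

*Proof:* If $T\in\mathcal H_{s-2}$ is nonzero and $Tg\in\Sigma$, then $x_1^2T$ contradicts Lemma 4.1. So $g$ is $(s-2)$-obstructed. Apply Lemma 3.2 with $G_c=g$ and $\mathcal O=\{(\gamma,s-2)\}$. $\diamondsuit$

In three variables, the hierarchy becomes exact at a level proportional to $m$. This is a strict form of Hilbert's multiplier theorem, obtained by adapting the signature argument of [11], [12]. It is included to show that the range of $s$ in Section V cannot be substantially enlarged.

*Proposition 4.1:* If $n=3$ and $s\ge6m$, then $\mathcal F_s=(0,c_{min})$ for every CQDP.

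*Proof:* By Lemma 3.1, it suffices to show that every positive definite $f\in\mathcal H_{2m}$ has some $T\in\mathcal H_{6m}$ with $Tf\in\Sigma^\circ$. Larger $s$ is handled by powers of $\|x\|^2$. The irreducible factors of $f$ can be taken positive definite, and their multipliers can be multiplied together. So assume that $f$ is irreducible over $\mathbb R$, and put $k=4m$.

If no $T$ exists, some nonzero functional $L$ on $\mathcal H_{2k}$ is nonnegative on $\Sigma$ and zero on $f\mathcal H_{6m}$. Such functionals, together with zero, form a closed pointed cone in the dual of $\mathcal H_{2k}/f\mathcal H_{6m}$. This space has dimension greater than one, so $L$ can be chosen on the boundary of the cone. Then $L(q\mathcal H_k)=0$ for some $q\in\mathcal H_k$ not divisible by $f$.

Choose coordinates so that the line $x_0=0$ avoids the finitely many common complex zeros of $f$ and $q$, and set $x_0=1$. The leading forms of $f$ and $q$ are then coprime. Hence $L$ descends to $\mathbb R[y_1,y_2]/(f,q)$, which is spanned by polynomials of degree at most $6m-2$. Let $A\ne0$ be the quotient of this algebra by the kernel of the bilinear form $L(ab)$.

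The algebra $A$ has finite dimension and no real points, so it contains a square root of $-1$. Multiplication by this element reverses the sign of the nondegenerate quadratic form $L(a^2)$. A subspace on which this form is nonnegative therefore has dimension at most $\frac12\dim A$.

Let $V_j\subset A$ be the image of the polynomials of degree at most $j$, and let $h(j)=\dim V_j/V_{j-1}$. Then $h(j)\le2m$ for all $j$, and $h(j)=0$ for $j\ge6m-1$. By Macaulay's growth theorem, $h(j)\le j$ implies $h(j+1)\le h(j)$, so $h$ is nonincreasing for $j\ge2m$. Consequently,
$$\dim A-\dim V_k\le(2m-2)h(k)<1+(2m+1)h(k)\le\dim V_k.$$
Since $L(a^2)\ge0$ on $V_k$, this is a contradiction. $\diamondsuit$

## V. Number of feasible intervals

Fix $N\ge1$, and let $u_j=j2^{-N}$ for integers $|j|\le2^N$. A problem that is feasible at $u_j$ exactly for even $j$ will be built first as a linear program, then as a matrix completion problem, and finally as an SOS test.

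### A. A parametric linear program

The following system uses the folding idea of [13], [14]. With $\theta_i=2^{-i}$, the constraints on $z=(z_0,\dots,z_N)$ are
$$\begin{aligned}&z_0=u,\qquad z_i\pm z_{i-1}\ge-\theta_i\quad(1\le i\le N),\\&\sum_{i=1}^N(2\theta_iz_i+\theta_i^2)\le u^2-\tfrac12\,4^{-N}.\end{aligned}\tag{6}$$

*Lemma 5.1:* At $u=u_j$, system (6) has no solution if $j$ is odd. If $j$ is even, it has a solution at which every inequality has slack in $(0,4)$.

*Proof:* Let $\bar z_0=u_j$ and $\bar z_i=|\bar z_{i-1}|-\theta_i$. Then $|\bar z_i|\le2^{-i}$. Moreover, $\bar z_N=0$ for odd $j$, and $|\bar z_N|=2^{-N}$ for even $j$. Summing the identities $(\bar z_i+\theta_i)^2=\bar z_{i-1}^2$ gives
$$\sum_{i=1}^N(2\theta_i\bar z_i+\theta_i^2)=u_j^2-\bar z_N^2.\tag{7}$$
For even $j$, the required solution is $z_0=u_j$, $z_i=|z_{i-1}|-\theta_i+\varepsilon$, with $\varepsilon>0$ small.

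For odd $j$, any $z$ satisfying the first line of (6) obeys $(\bar z_i+\theta_i)(z_i+\theta_i)\ge\bar z_{i-1}z_{i-1}$, with equality at $z=\bar z$. Subtracting the equality gives
$$\theta_i(z_i-\bar z_i)\ge\bar z_{i-1}(z_{i-1}-\bar z_{i-1})-\bar z_i(z_i-\bar z_i).$$
The right-hand sides sum to zero, because $z_0=\bar z_0$ and $\bar z_N=0$. By (7), the last constraint fails. $\diamondsuit$

Requiring each slack to lie in $[0,4]$ puts every constraint in the form
$$|\gamma'z-\beta(u)|\le\rho.\tag{8}$$
Here $\gamma\ne0$ and $\deg\beta\le2$, with $\rho=0$ for the equality and $\rho=2$ otherwise.

### B. Reduction to matrix completion

A *partial matrix* on a graph prescribes a number $B_{aa}$ for each vertex and a number $B_{ab}$ for each edge. It is *completable* if there are vectors $v_a$ with $\langle v_a,v_b\rangle=B_{ab}$ for all prescribed entries. Completable partial matrices form a closed set.

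*Lemma 5.2:* On a subgraph of the $5\times(5N+5)$ grid there is a partial matrix $B(u)$, of degree two in $u$ and with constant diagonal, such that:

a) the $2\times2$ submatrix of each edge is positive semidefinite for $|u|\le1$;

b) $B(u_j)$ is completable if and only if $j$ is even.

*Proof:* Rows 1–3 represent three registers $R_1,R_2,R_3$, which hold linear forms in $z$. All three are zero in the first column. Each later column records their contents after one operation of Table I. After a starred operation, $R_3$ holds the form $\gamma$ of one constraint (8), and every constraint occurs once.

| Stage | Operations, in order |
|---|---|
| start | $R_3\leftarrow z_0$ (∗); $\ R_2\leftarrow R_3$ |
| $i=1,\dots,N$ | $R_3\leftarrow z_i$; $\ R_3\leftarrow R_3-R_2$ (∗); $\ R_3\leftarrow R_3+2R_2$ (∗); $\ R_2\leftarrow R_3-R_2$; $\ R_1\leftarrow R_1+2\theta_iR_2$ |
| end | $R_2\leftarrow R_1$; $\ R_3\leftarrow R_2$ (∗) |

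TABLE I. Operations that generate the constraints (8).

Keep all grid edges within rows 1–3. On these vertices and edges, prescribe the inner products of the coefficient vectors of the corresponding forms. Row 5 is a path on which all entries equal $M^2$, for a large constant $M$. Row 4 has a vertex only in the starred columns. Such a vertex has diagonal entry $M^2+\rho^2/\|\gamma\|^2$. It is joined to row 5 with entry $M^2$, and to row 3 with entry $\beta(u)$. Property a) holds for large $M$.

Consider any completion. Adjacent vertices holding the same form carry the same vector, and all of row 5 carries a single vector $v_*$. Each operation either loads a new variable or replaces a register by a linear combination of itself and an adjacent register. In the second case, the whole Gram matrix of the three vectors involved is prescribed, so they satisfy the same linear relation.

Define $z_i$ as the inner product of $v_*$ with the vector at the vertex where $z_i$ is loaded. By induction, a vertex holding $\gamma$ carries a vector $v$ with $\langle v_*,v\rangle=\gamma'z$. If $\tilde v$ is the adjacent vector in row 4, then $\|\tilde v-v_*\|=\rho/\|\gamma\|$. Hence
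$$|\beta(u)-\gamma'z|=|\langle\tilde v-v_*,v\rangle|\le\rho.$$
So $z$ solves (6), which is impossible for odd $j$.

For even $j$, take $z$ from Lemma 5.1. Assign $v=(\gamma,0)$ to each vertex holding $\gamma$, and put $v_*=(z,\sqrt{M^2-\|z\|^2})$. A vertex of row 4 needs a vector $v_*+e$ with
$$e\perp v_*,\qquad\|e\|=\rho/\|\gamma\|,\qquad\langle e,v\rangle=\beta(u_j)-\gamma'z.$$
After adding one dimension, such an $e$ exists provided that
$$(\beta(u_j)-\gamma'z)^2\le\rho^2\left(1-\frac{(\gamma'z)^2}{M^2\|\gamma\|^2}\right).$$
Both sides vanish for the equality constraint. For the other constraints (8) is strict, so the condition holds for large $M$. One value of $M$ serves for all $j$. $\diamondsuit$

### C. Reduction to SOS tests

The next step uses monomial weights as in Viro's patchworking [15]. The link between matrix completion and sums of squares on unions of coordinate subspaces is developed in [16].

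*Proposition 5.1:* Let $K>10$ be an integer with $5N+5\le(K-10)\lfloor K^{\nu-1}/5\rfloor$, and let $k\ge2\nu K$. There is a curve $F_u\in\mathcal H_{2k}$, of degree two in $u$ and positive definite for $|u|\le1$, such that $F_{u_j}\in\Sigma^\circ$ for even $j$ and $F_{u_j}\notin\Sigma$ for odd $j$.

*Proof:* *Step 1: layout.* An edge $ab$ can be subdivided by inserting a copy $a'$ of $a$, with $B_{a'a'}=B_{aa'}=B_{aa}$ and $B_{a'b}=B_{ab}$. This preserves both properties in Lemma 5.2.

Run the five rows back and forth across a $K\times K^{\nu-1}$ grid, in bands of five lines. Use the five outermost columns on either side for nested U-turns. Each band then accommodates $K-10$ columns of the original graph, so a subdivision of that graph fits.

The $K\times K^{\nu-1}$ grid is a subgraph of $\{0,\dots,K-1\}^\nu$, as one sees by following a Hamiltonian path in the last $\nu-1$ coordinates. Finally, double all coordinates and subdivide each edge at its midpoint.

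We may thus assume that $B(u)$ is defined on a set $A\subset Q=\{0,\dots,2K\}^\nu$ whose points have at most one odd coordinate. Its edge set $\mathcal E$ consists of all pairs in $A$ at distance one.

*Step 2: the forms.* Fix $\eta>0$ such that $B(u_j)+\eta I$ is not completable for any odd $j$. Let $P=\{a\in\mathbb N^\nu:\sum_ia_i\le k\}$, which contains $Q$. For $\tau>1$ and $a\in P$, put $\zeta_a=\tau^{-\|a\|^2}y^a$. For a full or partial matrix $Y$ on $A$, define
$$f[Y]=\sum_{a\in A}Y_{aa}\zeta_a^2+2\sum_{ab\in\mathcal E}Y_{ab}\zeta_a\zeta_b+\Lambda\sum_{a\in P\setminus A}\zeta_a^2+\eta\|\zeta\|^2.$$
Let $F_u$ be the homogenization of $f[B(u)]$. The constant $\Lambda$ will be chosen large, and then $\tau$ will be chosen large.

*Step 3: even $j$.* We claim that
$$f[Y]-\tfrac\eta2\|\zeta\|^2\ \text{ is SOS}\tag{9}$$
for every positive semidefinite $Y$ with the same diagonal as $B$. The entries of such matrices are uniformly bounded.

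The first two sums in $f[Y]$ equal the full quadratic form of $Y$, minus the terms $2Y_{ab}\zeta_a\zeta_b$ for distinct nonadjacent $a,b\in A$. Each of these terms can be rewritten in one of two ways.

- If $|a_i-b_i|\ge2$ for some $i$, move these two coordinates one step toward each other. This gives $\zeta_a\zeta_b=\tau^{-p}\zeta_{a'}\zeta_{b'}$, with $a',b'\in Q$ and $p\ge2$.
- Otherwise, $a$ and $b$ differ by one in at least two coordinates. Exchange coordinates so that $a'$ receives the odd value in each of them. This gives $\zeta_a\zeta_b=\zeta_{a'}\zeta_{b'}$, with $a'\in Q\setminus A$ and $b'\in Q$.

Now regard the $\zeta_a$ as independent variables. For large $\Lambda$, the terms of the second kind are bounded in total by $\Lambda\sum_{a\notin A}\zeta_a^2+\frac\eta4\|\zeta\|^2$. For large $\tau$, those of the first kind are bounded by $\frac\eta4\|\zeta\|^2$. This proves (9). Taking for $Y$ a completion of $B(u_j)$ gives $F_{u_j}\in\Sigma^\circ$.

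*Step 4: positivity.* Fix $|u|\le1$ and a point $y$ with nonzero coordinates. For each $i$, the successive ratios of the sequence $\tau^{-p^2}|y_i|^p$, $0\le p\le2K$, decrease by the factor $\tau^2$. So all its terms, except for two consecutive ones, are at most $\tau^{-1}$ times the largest. Hence there is a unit cube $C\subset Q$ such that $|\zeta_a|\le\tau^{-1}\|\zeta\|$ for all $a\in Q\setminus C$.

The cube has only one vertex with all coordinates even, so the edges of $\mathcal E$ within $C$ form a star. By Lemma 5.2 a), some positive semidefinite $Y$ agrees with $B(u)$ on this star and on the whole diagonal. Every other edge has an endpoint outside $C$. Therefore
$$|f[B(u)]-f[Y]|=O(\tau^{-1})\|\zeta\|^2$$
at $y$, uniformly in $u$ and $y$. By (9), $f[B(u)]\ge\frac\eta4\|\zeta\|^2$ for large $\tau$. This inequality extends by continuity and homogenization, so $F_u$ is positive definite.

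*Step 5: odd $j$.* Suppose that, along a sequence $\tau\to\infty$, there are vectors $v_b\in\mathbb R^{|P|}$ with
$$f[B(u_j)]=\Big\|\sum_{b\in P}v_b\zeta_b\Big\|^2.\tag{10}$$
Fix $a\in P$ and substitute $y_i=\tau^{2a_i}\omega_i$. Then $\zeta_b=\tau^{\|a\|^2-\|b-a\|^2}\omega^b$. By (10), the vector polynomial $\sum_bv_b\tau^{-\|b-a\|^2}\omega^b$ is bounded on $[1,2]^\nu$, uniformly in $\tau$. Its coefficients are therefore bounded, and in particular so is $v_a$.

If $a=b\in A$ or $ab\in\mathcal E$, then $\{a,b\}$ is the unique minimizer of $\|a'\|^2+\|b'\|^2$ subject to $a'+b'=a+b$. Comparing the coefficients of $y^{a+b}$ in (10) gives
$$\langle v_a,v_b\rangle\to(B(u_j)+\eta I)_{ab}.$$
A convergent subsequence of the vectors completes $B(u_j)+\eta I$, contrary to the choice of $\eta$. So $F_{u_j}\notin\Sigma$ for all large $\tau$. $\diamondsuit$

Notice that, for all large $k$, Proposition 5.1 applies with $N=\Omega(k^{n-1})$.

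### D. Main result

Let $I_H(n,m)$ and $I_s(n,m)$ be the largest numbers of connected components of $\mathcal F_H$ and $\mathcal F_s$, over all CQDPs of degree $2m$ in $n$ variables.

*Theorem 5.1:* For every $n\ge3$ there are constants $\kappa_n,C_n>0$ such that, for all even $s\ge0$ and all $m\ge C_n(s+1)$,
$$2^{\kappa_nm^{n-1}}\le I_s(n,m)\le2^{C_nm^{n-1}\log m}.\tag{11}$$
The same bounds hold for $I_H(n,m)$ when $m\ge C_n$. In each case, the lower bound is met on a nonempty open set of CQDPs.

*Proof:* *Lower bound.* Let $g\in\mathcal H_{2r}$ be as in Section IV-A, and put $k=m-r-3$. If $C_n$ is large, then $k\ge m/2$. Proposition 5.1 then provides a curve $F_u\in\mathcal H_{2k}$ with $N=\Omega(m^{n-1})$. Define
$$G_c=g\,F^\varepsilon_{2c-1},\qquad c_j=(1+u_j)/2\quad(|j|<2^N).$$
The curve $G_c$ is quadratic in $c$ and positive definite on $[0,1]$. By Theorem 4.1, for small $\varepsilon$, the form $G_{c_j}$ is $s$-certified for even $j$ and $s$-obstructed for odd $j$.

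Lemma 3.2 gives a CQDP of degree $2m$, with $c_{min}=1$, whose forms $w(\cdot;c_j)$ alternate in the same way. Hence $\mathcal F_s$ has at least $2^N-1$ components, and so does $\mathcal F_H$ when $s=0$.

These finitely many conditions persist under small perturbations of the coefficients of $w$. So does the existence of a simple sign change near the unit sphere, with no zeros farther inside. This gives the open set.

*Upper bound.* Let $D=\dim\mathcal H_{2m+s}=O(m^{n-1})$. By Lemma 3.1 and separation, the $GP_s$ test fails at $c$ if and only if some functional $L$ of unit norm on $\mathcal H_{2m+s}$ is nonnegative on $\Sigma$ and vanishes on $w(\cdot;c)\mathcal H_s$. For the H-test, take $s=0$ and replace the last condition by $L(w(\cdot;c))<0$.

Nonnegativity on $\Sigma$ means that the Hankel matrix of $L$ is positive semidefinite, which is a sign condition on the coefficients of its characteristic polynomial. The pairs $(L,c)$ thus form a subset of $\mathbb R^{D+1}$ defined by $O(D)$ polynomials of degree $O(D)$.

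A subset of $\mathbb R^p$ defined by sign conditions on $q$ polynomials of degree at most $e$ has at most $(O(qe))^p$ components [17, Ch. 7]. So the set of pairs has $D^{O(D)}$ components. Projection to the $c$-axis does not increase this number. Taking the complement in $(0,c_{min})$ adds at most one. $\diamondsuit$

Some comments are in order. The radii at which the exact test $w(\cdot;c)\ge0$ fails are the image of $\{w<0\}$ under $\|x\|^2$. By the same component bound, the exact test has only $O(m^n)$ feasible intervals on the whole half-line. The exponential behavior is therefore created by the relaxation.

In particular, the search over $c$ is not quasiconvex, and bisection need not return the bound that the relaxation defines. For $n=3$, Theorem 5.1 and Proposition 4.1 show that the worst-case count falls from $2^{\Omega(m^2)}$ to $1$ between two constant multiples of $m$.

The examples have coefficients of very different magnitudes. They do not conflict with the good behavior of the H-relaxation on the random problems of [1].

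### E. The algebraic boundary of the SOS cone

Let $\delta(n,m)$ be the least degree of a nonzero polynomial that vanishes on the boundary of $\Sigma\subset\mathcal H_{2m}$. For the cone of nonnegative forms, the corresponding polynomial is the discriminant, of degree $n(2m-1)^{n-1}$ [6].

*Theorem 5.2:* For fixed $n\ge3$ and all sufficiently large $m$,
$$2^{\Omega(m^{n-1})}\le\delta(n,m)\le2^{O(m^{n-1}\log m)}.$$

*Proof:* Let $\Phi\ne0$ vanish on $\partial\Sigma$, and take $F_u$ from Proposition 5.1 with $k=m$. Add to the curve a small constant form so that $\Phi(F_0)\ne0$. The curve still alternates between $\Sigma^\circ$ and the complement of $\Sigma$ at the points $u_j$. So $\Phi(F_u)$ is a nonzero polynomial in $u$, of degree at most $2\deg\Phi$, with at least $2^{N+1}$ roots. Hence $\deg\Phi\ge2^N$.

For the upper bound, let $d=\dim\mathcal H_m$ and $D=\dim\mathcal H_{2m}$. Let $\Delta(L)$ be the determinant of the Hankel matrix of a functional $L$ on $\mathcal H_{2m}$. Consider the image of the hyperplane $L(\|x\|^{2m})=1$ under the map $L\mapsto\nabla\Delta(L)/\Delta(L)\in\mathcal H_{2m}$. By Bézout's theorem, it lies in the zero set of a nonzero polynomial $\Psi$ of degree at most $d^{D-1}$.

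Given $f\in\partial\Sigma$ and $\mu>0$, minimize $L(f)-\mu\log\Delta(L)$ over the bounded part of this hyperplane where the Hankel matrix is positive definite. At the minimizer, for some $\lambda\in\mathbb R$,
$$f+\lambda\|x\|^{2m}=\mu\,\nabla\Delta(L)/\Delta(L).$$
The right-hand side has $\mu$ times the inverse Hankel matrix as a Gram matrix. It therefore lies in $\Sigma^\circ$, which forces $\lambda>0$. Applying $L$ to both sides gives $\lambda=\mu d-L(f)\le\mu d$.

Now $\Psi((f+\lambda\|x\|^{2m})/\mu)=0$. Multiply by $\mu^{\deg\Psi}$ and let $\mu\to0$. The leading form of $\Psi$ vanishes at $f$, and hence $\delta(n,m)\le d^{D-1}$. $\diamondsuit$

## VI. Conclusions

The scalar search in the H- and $GP_s$-relaxations has been shown to be far more intricate than the nonnegativity problem that they approximate. In fixed dimension $n\ge3$, the logarithm of the worst-case number of feasible intervals is of order $m^{n-1}$, up to a factor $\log m$. This remains true for multiplier degrees up to a constant fraction of $m$. Each increase of the multiplier degree can remove an arbitrarily large amount of conservatism, yet within this range it does not make the search simpler in the worst case.

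The logarithmic gap in Theorems 5.1 and 5.2 has not been closed. The range of $s$ has been proved optimal, up to a constant, only for $n=3$. The growth of the number of intervals for fixed $m$ and increasing $n$ also remains to be determined.
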